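# Logarithmic rigidity of the singular values in randomized low-rank approximation with arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For randomized low-rank approximation with a general covariance matrix, the available theory consists mostly of upper bounds. We give a two-sided analysis that holds for every matrix, every covariance and every number of power iterations. The $\ell$ random vectors, before the covariance is applied, are assumed independent and isotropic, with $\operatorname{Var}(x^\top Qx)\le\kappa\|Q\|_F^2$ for all symmetric $Q$. This covers Gaussian vectors, and vectors with independent entries of bounded fourth moment. We prove that, with high probability, each singular value of the approximation and of its error agrees with a deterministic prediction up to a shift of $O(\kappa\log\ell)$ in its index. The result follows from a theorem on random matrices: for every symmetric $M$, the number of eigenvalues of $X^\top MX$ in any interval is within $O(\kappa\log \ell)$ of its Marchenko–Pastur value. Nothing is assumed about the size, sign, conditioning or spectrum of $M$, and the order $\log\ell$ is optimal. We also obtain an upper bound in 2-norm, a two-sided estimate in Frobenius norm, and the spectrum of Nyström-preconditioned data assimilation systems up to the same shift.

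**MSC codes:** 65F55, 60B20, 65F08, 68W20.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. A randomized range-finder draws a matrix $Z\in\mathbb R^{m\times\ell}$ and splits $A$ into an approximation and an error,
$$
\widehat A=\Pi(Z)A,\qquad E=[I-\Pi(Z)]A, \tag{1.1}
$$
where $\Pi(Z)$ is the orthogonal projector onto the range of $Z$. Throughout, $Z=DX$, where $D\in\mathbb R^{m\times r}$ is deterministic and $X\in\mathbb R^{r\times \ell}$ is random. The usual choice is $D=A(A^\top A)^qL$, where $q$ counts power iterations and the covariance $LL^\top$ encodes prior information.

For $L=I$ and Gaussian $X$, this is the randomized SVD (RSVD) analyzed in [11]. General covariances were considered in [4]. In [18], Scotto Di Perrotolo, Diouane, Gürol and Vasseur unified these analyses through an upper bound on $\|E\|_F$ for arbitrary $D$. Their data assimilation experiments show that the covariance matters, and also that the bounds can be far from the observed error. They leave the 2-norm, the Nyström method and the effect on iterative solvers for future work.

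Sharper results are available for particular quantities. The analyses in [7, 23] are sharp for worst-case matrices, and [22] treats the largest principal angle for Gaussian sketches. In [6], the mean of $\Pi(Z)$ is determined for sub-Gaussian sketches when the stable rank of $D$ exceeds $\ell$ by a constant factor. The relative error there is of the order of the inverse square root of the stable rank. Experiments in [7] indicate that many sketches behave like Gaussian ones, and [24] studies this question for the mean error.

Our aim is to determine the whole spectra of $\widehat A$ and $E$, for each given $A$ and $D$. The number of singular values of $\widehat A$ above $\sqrt t$ is the number of positive eigenvalues of
$$
X^\top MX,\qquad M=D^\top(AA^\top-tI)D,
$$
and a similar identity holds for $E$. The matrix $M$ is indefinite, its eigenvalues can span many orders of magnitude, and its size is unrelated to $\ell$. Since the covariance is arbitrary, so is $M$.

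The limiting spectrum of $X^\top MX$ is the Marchenko–Pastur law [15, 19], and conditions on the variance of quadratic forms are known to suffice for convergence [2]. The rate of convergence has been studied since [1]. For $M=I$ and independent entries, eigenvalue counts are known up to $\ell^{o(1)}$ under subexponential tails [17], and up to logarithmic terms for square complex matrices with truncated entries [13]. For general positive $M$, the rigidity estimates of [14] have precision $\ell^{\varepsilon}$. They require bounded $M$, independent entries with high moments, and regularity of the limiting density. These hypotheses exclude the matrices above.

In this work, we prove an estimate of the optimal order $\log\ell$ with *no hypothesis on $M$*, assuming only the fourth-order moment condition (2.1) on the independent columns of $X$ (Theorem 3.1). To our knowledge, this is new even for Gaussian sample covariance matrices with arbitrary population. It locates every singular value of $\widehat A$ and $E$ up to a logarithmic shift of index (Theorem 3.2). Such a shift gives no upper bound on the first few singular values of $E$, so we bound them separately (Theorem 3.3). Together, the two results determine $\|E\|_F^2$ up to a logarithmic multiple of our bound on $\|E\|_2^2$ (Theorem 3.4).

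The proof of Theorem 3.1 follows a resolvent along a characteristic line. This technique is used in [20], and in [12], where it gives rigidity for Dyson Brownian motion with general initial data. We apply it to Gaussian elimination and add two ingredients. First, one evaluation at a suitable complex point determines the predicted count up to an absolute constant. Second, the characteristic can be restarted at bounded cost, so that variance bounds give exponential tails.

The paper is organized as follows. Section 2 collects background material and Section 3 presents the general results. Section 4 treats particular covariances, Section 5 considers data assimilation, and Section 6 concludes.

## 2. Preliminaries

**Notation.** We write $K=DD^\top$, and $\mathbb H$ for the open upper half-plane. The numbers of positive and negative eigenvalues of a symmetric matrix are $n_+(\cdot)$ and $n_-(\cdot)$. Sequences of singular values are extended by zeros. As in [18], $U_k$ and $V_k$ hold the $k$ dominant left and right singular vectors of $A$, and $\|\overline\Sigma_k\|_F^2=\sum_{i>k}\sigma_i^2$.

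**Regular sketches.** Let $\kappa\ge2$. We call $X=[x_1,\dots,x_\ell]$ *$\kappa$-regular* if its columns are independent and, for all real symmetric $Q$,
$$
\mathbb E[x_jx_j^\top]=I_r,\qquad \mathbb E\,|x_j^\top Qx_j-\operatorname{tr}Q|^2\le\kappa\|Q\|_F^2. \tag{2.1}
$$
The inequality extends to complex symmetric $Q$ by separating real and imaginary parts. If the entries of $x_j$ are four-wise independent with mean 0, variance 1 and fourth moments at most $m_4$, expanding the square gives $\kappa=\max\{2,m_4-1\}$. In particular, Gaussian and random sign matrices are 2-regular.

**The Marchenko–Pastur measure.** Let $M$ be real symmetric and $\ell\ge1$. By [15, 19], for every $\xi\in\mathbb H$ the scalar equation
$$
\operatorname{tr}\big[M(I+zM)^{-1}\big]-\frac{\ell}{z}=\xi \tag{2.2}
$$
has exactly one solution $z\in\mathbb H$. Moreover, $z=\int(\lambda-\xi)^{-1}\,d\mu_{M,\ell}(\lambda)$ for a compactly supported positive measure $\mu_{M,\ell}$ of total mass $\ell$. We set
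$$
\nu_\ell(M)=\mu_{M,\ell}\big((0,\infty)\big).
$$

**Counting singular values by inertia.** Let $\mathcal T$ be the set of $t>0$ that are not eigenvalues of $AA^\top$. For $t\in\mathcal T$ and $B=AA^\top-tI$,
$$
\#\{i:\sigma_i(\widehat A)^2>t\}=n_+(Z^\top BZ),\qquad
\#\{i:\sigma_i(E)^2\ge t\}=n_+(B)-n_+(Z^\top B^{-1}Z). \tag{2.3}
$$
To see this, let $Q$ and $Q_\perp$ be orthonormal bases of the range of $Z$ and of its orthogonal complement. The first identity is Sylvester's law of inertia applied to $Q^\top BQ$. For the second, count the negative eigenvalues of $\begin{bmatrix}B&Q\\Q^\top&0\end{bmatrix}$. Block elimination gives $n_-(B)+n_+(Q^\top B^{-1}Q)$, and the saddle-point inertia formula [10] gives $\operatorname{rank}Z+n_-(Q_\perp^\top BQ_\perp)$. Subtracting both from $m$ gives the claim. No assumption on the rank of $Z$ is needed.

## 3. General two-sided bounds

We begin with the random matrix estimate. Its proof is in Appendix A.

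**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $M\in\mathbb R^{r\times r}$ be symmetric, let $X\in\mathbb R^{r\times\ell}$ be $\kappa$-regular, and let $u\ge0$. With probability at least $1-e^{-u}$, every interval $\mathcal I\subset\mathbb R$, bounded or not, satisfies*
$$
\Big|\#\{i:\lambda_i(X^\top MX)\in \mathcal I\}-\mu_{M,\ell}(\mathcal I)\Big|\le C\big(\kappa\log(2\ell)+u\big).
$$

From now on, $\Delta(u)$ is the right-hand side rounded up to an integer.

**Remark (sharpness).** The order $\log\ell$ cannot be improved. Take $M=I_r$ and $X$ Gaussian, and let $r\to\infty$ with $\ell$ fixed. Then $(X^\top X-rI)/\sqrt r$ converges to the Gaussian orthogonal ensemble, and the rescaled measure $\mu_{M,\ell}$ converges to the semicircle law of mass $\ell$. For that ensemble, the largest counting error is of order $\log \ell$ with probability tending to one [5].

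The exponent of $\kappa$ cannot be lowered either. Take $M=I_\ell$, and let each column be $\sqrt\ell$ times a uniformly chosen coordinate vector. Then (2.1) holds with $\kappa=\ell$. The expected nullity of $X^\top X$ is at least $\ell/4$ for $\ell\ge2$, whereas $\mu_{M,\ell}$ has no atom.

We return to (1.1). Motivated by (2.3), define for $t\in\mathcal T$
$$
\widehat f(t)=\nu_\ell\big(D^\top(AA^\top-tI)D\big),\qquad
f(t)=\#\{i:\sigma_i^2>t\}-\nu_\ell\big(D^\top(AA^\top-tI)^{-1}D\big).
$$
For $i\ge1$, the predicted squared singular values are
$$
\widehat\gamma_i=\sup\{t\in\mathcal T:\widehat f(t)\ge i\},\qquad \gamma_i=\sup\{t\in\mathcal T: f(t)\ge i\},
$$
with $\sup\emptyset=0$. For $i\le0$, put $\widehat\gamma_i=\gamma_i=+\infty$. These numbers depend only on $A$, $K$ and $\ell$.

**Theorem 3.2.** *Let $A$ and $D$ be arbitrary, let $X$ be $\kappa$-regular, and let $u\ge0$ and $\Delta=\Delta(u)$. For every $i\ge1$, each of the four inequalities*
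$$
\widehat\gamma_{i+\Delta}\le\sigma_i(\widehat A)^2\le\widehat\gamma_{i-\Delta},\qquad
\gamma_{i+\Delta}\le\sigma_i(E)^2\le\gamma_{i-\Delta}
$$
*holds with probability at least $1-e^{-u}$. If $\Delta$ is replaced by $\Delta(u+2\log(3i))$, then with probability at least $1-e^{-u}$ they all hold simultaneously for all $i$.*

*Proof.* By (2.3) and Theorem 3.1, for each $t\in\mathcal T$,
$$
\mathbb P\Big\{\big|\#\{j:\sigma_j(E)^2\ge t\}-f(t)\big|>C(\kappa\log(2\ell)+u)\Big\}\le e^{-u}. \tag{3.1}
$$
Suppose that $i>\Delta$ and that $t\in\mathcal T$ exceeds $\gamma_{i-\Delta}$. Then $f(t)<i-\Delta$, so $\mathbb P\{\sigma_i(E)^2\ge t\}\le e^{-u}$. Letting $t$ decrease to $\gamma_{i-\Delta}$ proves the upper bound.

The lower bound is trivial if $\gamma_{i+\Delta}=0$. Otherwise, take a nondecreasing sequence of points $t\in\mathcal T$ with $f(t)\ge i+\Delta$ that converges to $\gamma_{i+\Delta}$. At each of them $\mathbb P\{\sigma_i(E)^2<t\}\le e^{-u}$, and we pass to the limit.

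The argument for $\widehat A$ is the same. The last statement is a union bound, since $4\sum_i(3i)^{-2}<1$. $\square$

The predictions do not involve the distribution of $X$. Thus, if $E'$ is the error of a Gaussian sketch with the same $D$ and $\ell$, then $\sigma_{i+2\Delta}(E)\le\sigma_i(E')$ with probability at least $1-2e^{-u}$, and the same holds with $E$ and $E'$ exchanged. Replacing $A$ by $U_k$ while keeping $D$, Theorem 3.2 also locates the principal angles between the ranges of $Z$ and $U_k$.

We next bound the leading singular values of $E$. For $t>0$, let
$$
d(t)=\inf\Big\{\operatorname{tr}\big[K\big(K+\theta(tI-AA^\top)\big)^{-1}\big]:\ \theta>0,\ K+\theta(tI-AA^\top)\succ0\Big\},
$$
with $\inf\emptyset=+\infty$. The following result is related to Gordon's escape theorem for Gaussian matrices [9] and to its universality [16]. Its proof adapts the barrier method of [3, 21].

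**Theorem 3.3.** *Let $A$ and $D$ be arbitrary and let $X$ be $\kappa$-regular. Suppose that $t,d>0$ satisfy $d(t)\le d$ and $\ell\ge d+4\kappa\sqrt d$. Then*
$$
\mathbb P\{\|E\|_2^2>t\}\le \epsilon_d:=\exp\Big(-\frac{(\ell-d-4\kappa\sqrt d)^2}{20\kappa^3\ell}\Big).
$$

*Proof.* Put $B=tI-AA^\top$. Let $Q_j$ be an orthonormal basis of the orthogonal complement of the first $j$ columns of $Z$. Call step $j$ *unfinished* if $Q_j^\top BQ_j$ has a negative eigenvalue. If $\|E\|_2^2>t$, all the steps $0,\dots,\ell$ are unfinished.

For $\theta>0$ with $Q_j^\top(K+\theta B)Q_j\succ0$, set
$$
N_j(\theta)=D^\top Q_j\big[Q_j^\top(K+\theta B)Q_j\big]^{-1}Q_j^\top D,\qquad d_j=\inf_\theta\operatorname{tr}N_j(\theta).
$$
Then $d_0\le d$, and a value of $\theta$ that is allowed at step $j$ remains allowed afterwards. With $x=x_{j+1}$, the formula for the inverse of a positive definite form restricted to a hyperplane gives
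$$
N_{j+1}(\theta)=N_j(\theta)-\frac{N_j(\theta)xx^\top N_j(\theta)}{x^\top N_j(\theta)x}, \tag{3.2}
$$
where the fraction is zero if its denominator vanishes.

Suppose that step $j$ is unfinished. The matrices $Q_j^\top KQ_j$ and $Q_j^\top BQ_j$ have a positive definite combination, so one congruence makes both diagonal, with entries $k_i\ge0$ and $b_i$. Hence
$$
N_j(\theta)=\sum_{k_i>0}(1+\theta b_i/k_i)^{-1}e_ie_i^\top,
$$
with orthonormal vectors $e_i$ that do not depend on $\theta$. We use this formula to define $N_j(0)$. If $k_i=0$ then $b_i>0$, and some $b_i$ is negative. So $\theta$ ranges over a bounded interval, on which the trace is at least 1 and tends to infinity at the right endpoint.

Let $N=N_j(\theta)$ at a minimizer $\theta\ge0$. Either $\theta=0$ or the derivative of the trace vanishes, so
$$
0=\theta\,\partial_\theta\operatorname{tr}N_j(\theta)=\operatorname{tr}N^2-\operatorname{tr}N.
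$$
Thus $\operatorname{tr}N^2=\operatorname{tr}N=d_j\ge1$.

Condition on the first $j$ columns, and put
$$
U=x^\top N^2x/d_j,\qquad V=x^\top Nx/d_j,\qquad Y=U/\max\{V,1\}.
$$
By (3.2), and by continuity if $\theta=0$, we have $d_{j+1}\le d_j-Y$. By (2.1), $\mathbb EU=\mathbb EV=1$, $\mathbb EU^2\le1+\kappa$ and $\operatorname{Var}V\le\kappa/d_j$. Two applications of the Cauchy–Schwarz inequality give
$$
1/\mathbb EY\le\mathbb E[U\max\{V,1\}]\le1+2\kappa/\sqrt{d_j}=\psi'(d_j),\qquad \psi(s):=s+4\kappa\sqrt s.
$$
Since $\psi$ is increasing and concave, $\psi(d_j)-\psi(d_{j+1})\ge Y_{j+1}:=Y/\mathbb EY$. The variable $Y_{j+1}$ is nonnegative, with conditional mean 1 and conditional second moment at most $(1+\kappa)(1+2\kappa)^2\le10\kappa^3$. If step $j$ is finished, set $Y_{j+1}=1$.

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain for all $s\ge0$
$$
\mathbb E\exp\Big(-s\sum_{j\le\ell}Y_j\Big)\le\exp(-s\ell+5\kappa^3s^2\ell).
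$$
If all steps are unfinished, then $\sum_jY_j\le\psi(d)$. Markov's inequality with $s=(\ell-\psi(d))/(10\kappa^3\ell)$ completes the proof. $\square$

The two theorems combine into a two-sided estimate of the quantity bounded in [18]. Its leading term is the expression for the mean error found in [6].

**Theorem 3.4.** *In addition to the assumptions of Theorem 3.3, suppose that $\operatorname{rank}D>\ell$, and let $\lambda>0$ solve $\operatorname{tr}[K(K+\lambda I)^{-1}]=\ell$. For $u\ge 0$, with probability at least $1-e^{-u}-\epsilon_d$,*
$$
\Big|\,\|E\|_F^2-\lambda\operatorname{tr}\big[A^\top(K+\lambda I)^{-1}A\big]\Big|\le2t\,\Delta(u).
$$

*Proof.* We use a replicated problem, with matrices $A\otimes I_p$ and $D\otimes I_p$ and with $p\ell$ Gaussian columns. Denote its sketch by $Z_p$ and its error by $E_p$. By (2.2), $\nu_{p\ell}(M\otimes I_p)=p\,\nu_\ell(M)$, so the functions $f(\cdot)$ and $d(\cdot)$ are multiplied by $p$. By (3.1), $f$ is therefore the limit of the mean counting function of $E_p$ divided by $p$. In particular, $f$ is monotone and bounded.

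For the original problem and $v\in\mathcal T$, let
$$
\zeta(v)=\Big(C^{-1}\big|\#\{i:\sigma_i(E)^2\ge v\}-f(v)\big|-\kappa\log(2\ell)\Big)_+.
$$
By (3.1), $\mathbb Ee^{\zeta(v)/2}\le2$. By Jensen's inequality, the same holds for the average of $\zeta$ over $(0,t)$. This average is thus at most $2u+2\log2$ with probability at least $1-e^{-u}$. When $\|E\|_2^2\le t$, the integral of the counting function over $(0,t)$ equals $\|E\|_F^2$. Hence, with the stated probability,
$$
\Big|\,\|E\|_F^2-\int_0^tf(v)\,dv\Big|\le2t\,\Delta(u). \tag{3.3}
$$

It remains to identify the integral. Since $d<\ell$, (3.3) applies to the replicated problem for large $p$, and the failure probability from Theorem 3.3 tends to zero. As $\|E_p\|_F^2/p$ is bounded, $\mathbb E\|E_p\|_F^2/p\to\int_0^tf$.

We compute the same limit by the classical leave-one-out argument. In an eigenbasis of $K$, the rows of $Z_p$ are independent and of the form $\sqrt{k_i}\,g^\top$, with $g$ standard Gaussian and each eigenvalue $k_i$ of $K$ repeated $p$ times. Since $\operatorname{rank}K>\ell$, the smallest eigenvalue of $Z_p^\top Z_p$, with any given row removed, is at least a constant times $p$ with probability tending to one. By the Sherman–Morrison formula and (2.1), the corresponding diagonal entry of $\Pi(Z_p)$ is $k_iw/(1+k_iw)$, where
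$$
w=g^\top(Z_p^\top Z_p-k_igg^\top)^{-1}g=\operatorname{tr}\big[(Z_p^\top Z_p)^{-1}\big]+o(1)
$$
in probability. The diagonal entries lie in $[0,1]$ and sum to $p\ell$, which forces this trace to converge to $1/\lambda$. The off-diagonal entries have mean zero, by the sign symmetry of the rows. Therefore $\mathbb E\|E_p\|_F^2/p\to\lambda\operatorname{tr}[A^\top(K+\lambda I)^{-1}A]$. $\square$

## 4. Particular choices for the covariance matrix

In this section, $X$ is $\kappa$-regular and $u\ge0$.

### 4.1 The RSVD ($L=I$ and $q=0$)

**Corollary 4.1.** *Let $Z=AX$ with $128\kappa^2\le\ell<\operatorname{rank}A$, and let $k=\lfloor\ell/4\rfloor$. Let $\lambda>0$ solve $\sum_i\sigma_i^2/(\sigma_i^2+\lambda)=\ell$. With probability at least $1-e^{-u}-e^{-\ell/(320\kappa^3)}$,*
$$
\big|\,\|E\|_F^2-\ell\lambda\,\big|\le\frac{48\,\Delta(u)}{\ell}\,\|\overline\Sigma_k\|_F^2.
$$

*Proof.* Here $K=AA^\top$. For $0<\theta<1$,
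$$
d(t)\le\sum_i\frac{\sigma_i^2}{(1-\theta)\sigma_i^2+\theta t}\le\frac k{1-\theta}+\frac{\|\overline\Sigma_k\|_F^2}{\theta t}.
$$
Optimizing over $\theta$ gives $d(t)\le(\sqrt k+\|\overline\Sigma_k\|_F/\sqrt t)^2$, which is at most $\ell/2$ for $t=24\|\overline\Sigma_k\|_F^2/\ell$. Apply Theorem 3.4 with $d=\ell/2$, noting that $4\kappa\sqrt d\le\ell/4$. $\square$

Suppose, for example, that $\sigma_i\asymp i^{-s}$ for a fixed $s\ge0$ and that $\operatorname{rank}A\ge2\ell$. Then $\|\overline\Sigma_k\|_F\asymp\|\overline\Sigma_\ell\|_F\le\|E\|_F$. The error is thus determined to relative accuracy $O(\kappa\log\ell/\ell)$, even when the stable rank of $A$ is bounded.

### 4.2 The power iteration with a two-level covariance

The following covariance is used in [18] to illustrate the role of prior information.

**Corollary 4.2.** *Let $1\le k<\operatorname{rank}A$, let $L=V_kV_k^\top+\beta(I-V_kV_k^\top)$ with $\beta>0$, and let $Z=A(A^\top A)^qLX$. If $d>k$ and $\ell\ge d+4\kappa\sqrt d$, then with probability at least $1-\epsilon_d$,*
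$$
\|E\|_2^2\le\sigma_{k+1}^2+\frac{\rho}{(\sqrt d-\sqrt k)^2},\qquad \rho=\beta^2\sum_{i>k}\Big(\frac{\sigma_i}{\sigma_k}\Big)^{4q}\sigma_i^2.
$$

*Proof.* Take $t=\sigma_{k+1}^2+s$ with $s>0$, and $\theta=a\sigma_k^{4q}$ with $0<a<1$. The matrix $K+\theta(tI-AA^\top)$ is diagonal in the left singular basis. Its first $k$ entries are at least $(1-a)\sigma_i^{4q+2}$, and the others are at least $\theta s$. Hence
$$
d(t)\le\inf_a\Big[\frac k{1-a}+\frac\rho{as}\Big]=\big(\sqrt k+\sqrt{\rho/s}\big)^2.
$$
Choose $s$ so that this equals $d$, and apply Theorem 3.3. $\square$

### 4.3 Sample covariance matrices

The matrices $ZZ^\top$ and $X^\top D^\top DX$ have the same nonzero eigenvalues. Theorem 3.1 therefore gives the following rate of convergence.

**Corollary 4.3.** *For every population covariance $K=DD^\top\in\mathbb R^{m\times m}$, with probability at least $1-e^{-u}$,*
$$
\sup_{t\ge0}\Big|\#\{i:\lambda_i(\ell^{-1}ZZ^\top)>t\}-\mu_{K,\ell}\big((\ell t,\infty)\big)\Big|\le\Delta(u).
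$$
*Equivalently, the Kolmogorov distance between the empirical spectral distribution of $\ell^{-1}ZZ^\top$ and its Marchenko–Pastur law is at most $\Delta(u)/m$.*

## 5. Application to data assimilation

The Gauss–Newton systems in [18] have the matrix $I+\Phi$, with $\Phi=WH^\top R^{-1}HW$. Here $W^2$ and $R$ are the background and observation error covariances, and $H$ is the linearized observation operator. The factors $L$ proposed there are powers of $W$, low-rank updates built from earlier systems, and products of the two. In general they do not commute with $\Phi$.

Let $\Omega=\Phi^qLX$, where $L$ is fixed before $X$ is drawn. Consider the Nyström approximation and the associated preconditioner (compare [8]),
$$
\widehat\Phi=\Phi\Omega(\Omega^\top\Phi\Omega)^\dagger\Omega^\top\Phi,\qquad P=I+\widehat\Phi.
$$
Let $\gamma_i$ be the predictions of Section 3 for $A=\Phi^{1/2}(I+\Phi)^{-1/2}$ and $D=\Phi^{q+1/2}L$. For $i\ge1$ we have $\gamma_i\le\|A\|_2^2<1$, and we put $\vartheta_i=(1-\gamma_i)^{-1}$. For $i\le0$, put $\vartheta_i=+\infty$.

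**Corollary 5.1.** *Let $\Phi$ be positive semi-definite, let $X$ be $\kappa$-regular, and let $i\ge1$, $u\ge0$ and $\Delta=\Delta(u)$. With probability at least $1-2e^{-u}$, the $i$-th largest eigenvalue of $P^{-1}(I+\Phi)$ lies in $[\vartheta_{i+\Delta},\vartheta_{i-\Delta}]$.*

*Moreover, with probability at least $1-e^{-u}$, for every right-hand side and every $0<\delta<1$, the preconditioned conjugate gradient method in exact arithmetic reduces the energy norm of the error by the factor $\delta$ within*
$$
i+\Delta+\tfrac12\sqrt{\vartheta_i}\,\log(2/\delta)
$$
*iterations.*

*Proof.* Since $\widehat\Phi=\Phi^{1/2}\Pi(Z)\Phi^{1/2}$, we have
$$
(I+\Phi)^{-1/2}P(I+\Phi)^{-1/2}=I-E^\top E.
$$
The preconditioned eigenvalues are therefore $\lambda_j=(1-\sigma_j(E)^2)^{-1}$, and Theorem 3.2 gives the first claim.

It also gives $\lambda_{i+\Delta}\le\vartheta_i$ with probability at least $1-e^{-u}$. In the polynomial error bound for conjugate gradients, multiply the Chebyshev residual polynomial of degree $\lceil\frac12\sqrt{\vartheta_i}\log(2/\delta)\rceil$ for $[1,\vartheta_i]$ by $\prod_{j<i+\Delta}(1-x/\lambda_j)$. This product vanishes at the leading eigenvalues and has modulus at most one at the others. $\square$

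Each unit of index shift thus costs at most one iteration, however large the corresponding eigenvalue is.

## 6. Conclusions

For $\kappa$-regular sketches, the singular values produced by randomized low-rank approximation are determined by the matrix, the covariance and the number of samples, up to a shift of index of order $\kappa\log\ell$. Different covariances can therefore be compared through two-sided predictions that come from one scalar equation.

The results have several limitations. The constant $C$ given by the proof is large, and we report no numerical experiments. Very sparse sketches have large $\kappa$, and the bounds are then uninformative. Theorem 3.3 is only an upper bound. Finally, a shift of index does not resolve the very small excess error that remains after truncation to a rank $k\ll\ell$.

## Appendix A. Proof of Theorem 3.1

We perform Gaussian elimination on $X^\top MX-cI$ and count the negative pivots. After each step we predict the final count. We then show that, with probability at least $1/2$, the prediction moves by $O(1)$ while a fraction of order $1/\kappa$ of the remaining columns is eliminated.

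Call $c\in\mathbb R$ *admissible* if $c\ne0$ and, almost surely, $c$ is not an eigenvalue of any leading principal submatrix of $X^\top MX$. All but countably many $c$ are admissible, because a finite measure has countably many atoms. Fix such a $c$, and define
$$
M_0=M,\qquad p_{j+1}=x_{j+1}^\top M_jx_{j+1}-c,\qquad M_{j+1}=M_j-\frac{M_jx_{j+1}x_{j+1}^\top M_j}{p_{j+1}}.
$$
By induction, the Schur complement of the leading $j\times j$ block of $X^\top MX-cI$ is $[x_a^\top M_jx_b]_{a,b>j}-cI$. The $p_j$ are thus the pivots, and they are almost surely nonzero.

Let $n_j$ be the number of negative pivots among the first $j$. Then $n_\ell$ is the number of eigenvalues of $X^\top MX$ below $c$. For $j<\ell$, put $\tau_j=\ell-j$ and define the prediction
$$
F_j=n_j+\mu_{M_j,\tau_j}\big((-\infty,c)\big).
$$
It depends only on the first $j$ columns, and $|n_\ell-F_j|\le\tau_j$.

For $z\in\mathbb H$, using principal logarithms, let
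$$
N_j(z)=M_j(I+zM_j)^{-1},\qquad s_j(z)=\operatorname{tr}N_j(z)-c,\qquad \xi_j(z)=s_j(z)-\tau_j/z,
$$
$$
S_j(z)=\operatorname{tr}\log(I+zM_j)-cz-\tau_j\log z,\qquad h_j(z)=\pi n_j-\operatorname{Im}S_j(z).
$$
Then $S_j'=\xi_j$. Diagonalizing $M_j$ shows that
$$
N_j'=-N_j^2,\qquad \operatorname{Im}N_j=-(\operatorname{Im}z)\,N_j^*N_j,\qquad \|N_j\|_2\le1/\operatorname{Im}z. \tag{A.1}
$$
We also use an elementary inequality. If $\varphi\in[-\pi,\pi]$ is an argument of $1+w\neq0$, then
$$
|\varphi-\operatorname{Im}w|\le15|w|^2. \tag{A.2}
$$
For $|w|\le1/2$ this follows from the series for $\log(1+w)$. Otherwise it follows from $\pi+|w|\le15|w|^2$.

The first lemma recovers the prediction from a single complex point.

**Lemma A.1.** *Let $z\in\mathbb H$ and $\omega_j(z)=(\operatorname{Im}z)\,\xi_j(z)$. If $\operatorname{Im}\omega_j(z)>0$, then*
$$
|\pi F_j-h_j(z)|\le15\,\frac{|\omega_j(z)|^2}{\operatorname{Im}\omega_j(z)}.
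$$
*If $\tau_j>8$, there is a point $z\in\mathbb H$ with $\omega_j(z)=8\mathrm i$.*

*Proof.* Let $\mu$ be $\mu_{M_j,\tau_j}$ translated by $-c$. By (2.2), for $\xi\in\mathbb H$ the only solution in $\mathbb H$ of $\xi_j(z)=\xi$ is $z(\xi)=\int(\lambda-\xi)^{-1}d\mu(\lambda)$.

The measure $\mu$ has no atom at 0. Otherwise $|z(\mathrm i\eta)|\to\infty$ as $\eta\downarrow0$, and then $\mathrm i\eta=\xi_j(z(\mathrm i\eta))\to-c\ne0$. Consequently,
$$
\eta\operatorname{Im}z(\mathrm i\eta)=\int\frac{\eta^2}{\lambda^2+\eta^2}\,d\mu(\lambda)
$$
increases continuously from 0 to $\tau_j$ on $(0,\infty)$. This proves the second claim.

For the first, the functions $S_j(z(\xi))$ and $\int\log(\lambda-\xi)\,d\mu(\lambda)+\xi z(\xi)$ both have derivative $\xi z'(\xi)$ on $\mathbb H$. Along $\xi=\mathrm i\eta$ with $\eta\to\infty$, we have $z(\xi)\sim \mathrm i\tau_j/\eta$, and both imaginary parts tend to $-\pi\tau_j/2$. The imaginary parts therefore coincide everywhere. Taking $\xi=\xi_j(z)$ gives
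$$
h_j(z)-\pi F_j=\int\Big[-\arg(\lambda-\xi)-\pi\mathbf 1_{\lambda<0}-\operatorname{Im}\frac{\xi}{\lambda-\xi}\Big]d\mu(\lambda).
$$
For $\lambda\ne0$, the sum of the first two terms is the principal argument of $\lambda/(\lambda-\xi)=1+\xi/(\lambda-\xi)$. By (A.2), the integral has modulus at most
$$
15|\xi|^2\int\frac{d\mu(\lambda)}{|\lambda-\xi|^{2}}=15\,\frac{|\xi|^2\operatorname{Im}z}{\operatorname{Im}\xi},
$$
which is the stated bound. $\square$

The second lemma describes one elimination step.

**Lemma A.2.** *Let $g(z)=x_{j+1}^\top N_j(z)x_{j+1}-c$. On $\mathbb H$, $g\ne0$ and $\operatorname{Im}g\le0$. Taking $\arg g\in[-\pi,0]$, we have*
$$
s_{j+1}=s_j+g'/g,\qquad h_{j+1}=h_j-\arg z-\arg g,\qquad |g'/g|\le1/\operatorname{Im}z.
$$

*Proof.* Write $x=x_{j+1}$. By (A.1), $\operatorname{Im}g=-(\operatorname{Im}z)\|N_jx\|_2^2$ and $|g'|\le\|N_jx\|_2^2$. If $N_jx=0$, then $g=-c\neq0$. This proves the claims on $g$ and the bound on $g'/g$.

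The determinant formula for a rank-one update gives
$$
\det(I+zM_{j+1})=\det(I+zM_j)\,g(z)/p_{j+1}.
$$
Its logarithmic derivative is the first identity. Next, $\arg g(z)\to-\pi\mathbf 1_{p_{j+1}<0}$ as $z\to0$. By continuity on $\mathbb H$,
$$
\operatorname{Im}\operatorname{tr}\log(I+zM_{j+1})-\operatorname{Im}\operatorname{tr}\log(I+zM_j)=\arg g(z)+\pi\mathbf 1_{p_{j+1}<0}.
$$
This gives the second identity. $\square$

The main step is the following.

**Proposition A.3.** *There is an absolute constant $\varepsilon\in(0,1/16]$ with the following property. Condition on the first $j_0$ columns, suppose that $\tau=\tau_{j_0}\ge\kappa/\varepsilon$, and put $J=\lfloor\varepsilon\tau/\kappa\rfloor$. There is a stopping time $T\in\{1,\dots,J\}$ for the subsequent columns such that*
$$
|F_{j_0+T}-F_{j_0}|\le212\ \text{ almost surely},\qquad \mathbb P\{T=J\}\ge1/2.
$$

*Proof.* Relabel so that $j_0=0$. Note that $\tau\ge32$ and $1\le J\le\varepsilon\tau/2$. All constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$.

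**The characteristic.** By Lemma A.1, choose $z_0$ with $\omega_0(z_0)=8\mathrm i$. Multiplying $c$ and all the $M_j$ by a positive number, and dividing $z$ by it, leaves $F_j$, $h_j$ and $\omega_j$ unchanged. We may therefore assume that $\operatorname{Im}z_0=1$. Set
$$
\alpha=s_0(z_0)=\tau/z_0+8\mathrm i,\qquad a=|\alpha|,\qquad b=a^2/\tau.
$$
By (A.1), $\operatorname{Im}\alpha=8-\tau/|z_0|^2\le0$. Hence $\tau/|z_0|\ge\sqrt{8\tau}\ge16$, and so $a\ge\tau/(2|z_0|)$. Since also $|z_0|\ge1$, it follows that
$$
\sqrt\tau\le a\le2\tau,\qquad b\ge1,\qquad |\operatorname{Im}\alpha|\le\tau/|z_0|^2\le4b. \tag{A.3}
$$
Let $z_j=z_0-j/\alpha$ for $0\le j\le J$. Since $0\le\operatorname{Im}(1/\alpha)\le4/\tau$ and $a|z_0|\ge\tau/2$, every point $z$ of the segment $[z_0,z_J]$ satisfies
$$
1-2\varepsilon\le\operatorname{Im}z\le1,\qquad |z/z_0-1|\le\varepsilon. \tag{A.4}
$$
We track the two errors
$$
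\delta_j=s_j(z_j)-\alpha,\qquad \phi_j=h_j(z_j)-h_0(z_0),
$$
which vanish at $j=0$. Since $\alpha z_j=\tau_j+8\mathrm iz_0$,
$$
\xi_j(z_j)=\delta_j+8\mathrm iz_0/z_j. \tag{A.5}
$$
Let $T$ be the first $j\le J$ with $\max\{|\delta_j|,|\phi_j|\}>1$, and let $T=J$ if there is none.

**The deterministic bound.** Let $j=T-1$ and $z=z_j$. By (A.4) and (A.5), $|\omega_j(z)-8\mathrm i|\le1+O(\varepsilon)\le2$ for small $\varepsilon$. At the same point, Lemma A.2 gives
$$
|\omega_T(z)-\omega_j(z)|=(\operatorname{Im}z)\,|g'/g+1/z|\le2,\qquad |h_T(z)-h_j(z)|\le\pi,
$$
whatever the value of $x_T$. Thus $|\omega_T(z)|\le12$ and $\operatorname{Im}\omega_T(z)\ge4$. Applying Lemma A.1 at steps $T$ and 0, and using $|\phi_j|\le1$, we obtain
$$
\pi|F_T-F_0|\le540+\pi+1+120\le212\pi.
$$

**Moments of one step.** Condition on the first $j$ columns, on the event $j<T$. By (A.1) and (A.3),
$$
\|N_j(z_j)\|_F^2=|\operatorname{Im}s_j(z_j)|/\operatorname{Im}z_j=O(b).
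$$
The identity $N_j(z)=N_j(z_j)[I-(z-z_j)N_j(z)]$ extends this bound to the segment $[z_j,z_{j+1}]$, whose length is $1/a$. Since $\|N_j\|_2\le2$ there, on this segment
$$
\|N_j\|_F^2,\quad\|N_j^2\|_F^2,\quad|s_j'|,\quad|s_j''|,\quad|S_j''|\quad\text{are all }O(b). \tag{A.6}
$$
From now on, evaluate $g$ and $g'$ at $z_{j+1}$, and put $v=g/\alpha-1$. By (2.1), $\mathbb Eg=s_j(z_{j+1})$ and $\mathbb Eg'=s_j'(z_{j+1})$, and both variances are $O(\kappa b)$. Since $b/a^2=1/\tau$, (A.3) and (A.6) give
$$
\mathbb Ev=\frac{\delta_j}\alpha+O\Big(\frac1\tau\Big)=O\Big(\frac1a\Big),\qquad
\mathbb E|v|^2+\frac{\mathbb E|g'-\mathbb Eg'|^2}{a^2}=O\Big(\frac\kappa\tau\Big). \tag{A.7}
$$

**The increment of $\delta_j$.** Let $\chi=s_j'(z_{j+1})/\alpha=O(b/a)$ and $\rho=g'/g-\chi$. By Lemma A.2 and Taylor's formula,
$$
\delta_{j+1}-\delta_j=s_j(z_{j+1})-s_j(z_j)+g'/g=\rho+O(1/\tau).
$$
Because $g'/\alpha=(g'/g)(1+v)$, we have the exact identity
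$$
\rho=\frac{g'-\mathbb Eg'}{\alpha}-\frac{g'}g\,v.
$$
Together with $|g'/g|\le2$ and (A.7), it gives $\mathbb E|\rho|^2=O(\kappa/\tau)$. Substituting $g'/g=\chi+\rho$ and taking expectations gives
$$
\mathbb E\rho=-\chi\,\mathbb Ev-\mathbb E[\rho v]=O(b/a^2)+O(\kappa/\tau)=O(\kappa/\tau).
$$

**The increment of $\phi_j$.** Put $e_j=8\mathrm iz_0/(\alpha z_j)$. Then $|e_j|^2=O(1/\tau)$ and $e_{j+1}-e_j=O(1/\tau)$. Taylor's formula, (A.5) and (A.6) give
$$
h_j(z_{j+1})-h_j(z_j)=\operatorname{Im}(\delta_j/\alpha)+\operatorname{Im}e_j+O(1/\tau).
$$
Take $\arg\alpha\in[-\pi,0]$. Since $1-e_{j+1}=\tau_{j+1}/(\alpha z_{j+1})$ and $1+v=g/\alpha$, inequality (A.2) yields
$$
-\arg z_{j+1}-\arg\alpha=-\operatorname{Im}e_{j+1}+O(1/\tau),\qquad
\arg\alpha-\arg g=-\operatorname{Im}v+O(|v|^2).
$$
By Lemma A.2, the sum of these three expressions is $\phi_{j+1}-\phi_j$. Using (A.7),
$$
\phi_{j+1}-\phi_j=-\operatorname{Im}(v-\mathbb Ev)+O(|v|^2+1/\tau).
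$$

**Summation.** Before time $T$, each increment of $\delta_j$ or $\phi_j$ is thus a martingale difference with conditional second moment $O(\kappa/\tau)$, plus a remainder whose modulus has conditional mean $O(\kappa/\tau)$. There are at most $J\le\varepsilon\tau/\kappa$ increments, so
$$
\mathbb E|\delta_T|+\mathbb E|\phi_T|=O(\sqrt\varepsilon).
$$
If $T<J$, then $|\delta_T|+|\phi_T|>1$. For $\varepsilon$ small enough, Markov's inequality gives $\mathbb P\{T<J\}\le1/2$. $\square$

**Proof of Theorem 3.1.** Let $c$ be admissible. Starting from $j_0=0$, apply Proposition A.3 repeatedly, beginning each block where the previous one stopped, until fewer than $\kappa/\varepsilon$ columns remain. If $\mathcal B$ blocks are used, then
$$
|n_\ell-F_0|\le212\,\mathcal B+\kappa/\varepsilon.
$$

Call a block *complete* if $T=J$. A complete block multiplies the number of remaining columns by at most $1-\varepsilon/(2\kappa)$. There are therefore at most $n_*=\lceil(2\kappa/\varepsilon)\log\ell\rceil$ complete blocks. Each block is complete with conditional probability at least $1/2$.

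Let $\mathcal C_k$ be the number of complete blocks among the first $k$, where blocks after termination count as complete. Then $\mathbb E\,2^{-\mathcal C_k}\le(3/4)^k$, and hence
$$
\mathbb P\{\mathcal B\ge k\}\le\mathbb P\{\mathcal C_k\le n_*\}\le2^{n_*}(3/4)^k.
$$
This proves the asserted bound for the single half-line $(-\infty,c)$.

For an arbitrary real $c$, approach $c$ from either side through admissible values. Fatou's lemma gives the same probability bound for $(-\infty,c)$ and for $(-\infty,c]$.

Finally, let $c_i=\min\{c:\mu_{M,\ell}((-\infty,c])\ge i\}$ for $1\le i\le\ell$. Apply the bound, with $u+\log(2\ell)$ in place of $u$, to the $2\ell$ open and closed half-lines ending at these points. By monotonicity, it then holds for all half-lines simultaneously, at the price of one more unit. Taking differences and enlarging the constant gives the result for every interval. $\square$

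## References

1. Z. D. Bai, Convergence rate of expected spectral distributions of large random matrices. Part II. Sample covariance matrices, *Ann. Probab.* 21 (1993).
2. Z. D. Bai and W. Zhou, Large sample covariance matrices without independence structures in columns, *Statist. Sinica* 18 (2008).
3. J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).
4. N. Boullé and A. Townsend, A generalization of the randomized singular value decomposition, *ICLR*, 2022.
5. P. Bourgade, P. Lopatto and O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, *Geom. Funct. Anal.* 35 (2025).
6. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, Precise expressions for random projections: low-rank approximation and randomized Newton, *NeurIPS*, 2020.
7. E. N. Epperly and R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096.
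8. Z. Frangella, J. A. Tropp and M. Udell, Randomized Nyström preconditioning, *SIAM J. Matrix Anal. Appl.* 44 (2023).
9. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317, Springer, 1988.
10. N. I. M. Gould, On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem, *Math. Programming* 32 (1985).
11. N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
12. J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, *Probab. Theory Related Fields* 175 (2019).
13. A. Kafetzopoulos and A. Maltsev, Local Marchenko–Pastur law at the hard edge of the sample covariance ensemble, arXiv:2206.01971.
14. A. Knowles and J. Yin, Anisotropic local laws for random matrices, *Probab. Theory Related Fields* 169 (2017).
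15. V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, *Mat. Sb.* 72 (1967).
16. S. Oymak and J. A. Tropp, Universality laws for randomized dimension reduction, with applications, *Inf. Inference* 7 (2018).
17. N. S. Pillai and J. Yin, Universality of covariance matrices, *Ann. Appl. Probab.* 24 (2014).
18. A. Scotto Di Perrotolo, Y. Diouane, S. Gürol and X. Vasseur, A unified error analysis for randomized low-rank approximation with application to data assimilation, arXiv:2405.04811.
19. J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, *J. Multivariate Anal.* 54 (1995).
20. P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
21. N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, *Ann. Probab.* 41 (2013).
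22. C. Wang and A. Townsend, Beyond singular value gaps in randomized subspace approximation, arXiv:2603.01191.
23. R. Witten and E. Candès, Randomized algorithms for low-rank matrix factorizations: sharp performance bounds, *Algorithmica* 72 (2015).
24. Y. Yang, When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective, arXiv:2611.40805.
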